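# As Regular as the Data? Sharp Modulus of Continuity Bounds for Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete modulus of continuity (DMOC) of a data set limits, at every scale, how robust a model fitting these data can be. We study the factor by which minimum-norm kernel interpolation with an unpenalized constant exceeds the concave majorant of the DMOC, in the worst case over all labels and scales. Let $N$ data sites be drawn independently from a density bounded above and below on a fixed smooth closed connected manifold of dimension at least two. We prove that the factor is of exact order $\log N/\log\log N$ with high probability, even for perturbations leaving the manifold. For sufficiently dense quasi-uniform sites, it is bounded. Both results hold for a class of radial kernels with a cusp. The class contains the Laplace kernel and, for normalized inputs and a first-layer bias, the neural tangent kernel of fully connected ReLU networks of any depth. For arbitrary sites in dimension at least two, the best possible order is $N$. No bounded kernel has a worst-case factor below $\lfloor N/2\rfloor$, while the distance kernel never exceeds $2N$.

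## 1 Introduction

A model that fits a data set cannot be more regular than the data. Dölz, Multerer and Palma [2026] turn this observation into a robustness diagnostic. They compare the regularity of a network with the discrete modulus of continuity (DMOC) of its data [Dölz and Multerer, 2025], and find experimentally that well-trained networks follow this baseline. Their work leaves open whether training provably has this effect. Moreover, their experiments evaluate the network only at data sites, whereas an adversary may perturb an input in any direction.

We study this question for kernel interpolation, which describes infinitely wide networks in the lazy regime [Jacot et al., 2018]. The closest results come from approximation theory. Hangelbroek et al. [2010] bound the Lebesgue constants of certain Sobolev kernels on manifolds, and De Marchi and Schaback [2010] and Ehring et al. [2025] give related bounds. Error estimates for kernels restricted to a manifold are due to Fuselier and Wright [2012] and Hangelbroek et al. [2026]. The stability bounds depend on the ratio of fill distance to separation distance, which grows polynomially in $N$ for random sites. In learning theory, Bubeck and Sellke [2021] prove lower bounds on Lipschitz constants, and Bombari et al. [2023] study sensitivity at a random test point in high dimension. Peng and Yang [2026] and Hou [2026] examine the robustness lost by interpolating noise. These works do not compare the modulus of continuity of a model with that of its data.

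We make this comparison through the *amplification*, the largest ratio between the modulus of the interpolant and the concave majorant of the DMOC. Our results are the following.

**A sharp law for random data:** Consider independent sites with a density bounded above and below on a closed manifold of dimension at least two, and a kernel satisfying Assumption 2.2. Then the amplification has exact order $\log N/\log\log N$ with high probability.

**A deterministic criterion:** In the same geometric setting, the amplification of sufficiently dense sites is controlled by local counts of sites. The separation distance does not enter.

**A barrier for all kernels:** On arbitrary sites in dimension at least two, every bounded kernel has worst-case amplification at least $\lfloor N/2\rfloor$. The distance kernel has amplification at most $2N$ in every dimension.

Section 2 states these results, and Section 3 applies them to specific kernels. The proofs of the theorems are collected in Appendix A.

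## 2 Methodology

### 2.1 Baseline and amplification

Let $D\subset\mathbb R^{n_1}$ be convex and compact, with nonempty interior and diameter $T_D$. All distances are Euclidean. For distinct data sites $X_N=\{x_1,\dots,x_N\}\subset D$, data values $y_i\in\mathbb R^{n_2}$ and a map $f\colon D\to\mathbb R^{n_2}$, set

$$\omega(f,t):=\sup_{|x-x'|\le t}|f(x)-f(x')|,\qquad \omega_N(t):=\max_{|x_i-x_j|\le t}|y_i-y_j|.$$

The least concave majorant of the DMOC $\omega_N$ is

$$\overline\omega_N(t)=\inf\big\{a+bt:\ a,b\ge0,\ |y_i-y_j|\le a+b|x_i-x_j|\text{ for all }i,j\big\}.$$

It is the correct baseline up to a factor of two. Indeed, subadditivity gives $\omega(f,u)\le(1+u/t)\,\omega(f,t)$, so every interpolant satisfies $\omega(f,t)\ge\overline\omega_N(t)/2$. For scalar data, the extension of McShane [1934] satisfies $\omega(f,t)\le\overline\omega_N(t)$.

A symmetric kernel $K$ is *admissible* on a set if $\iint K\,dc\,dc>0$ for every nonzero, finitely supported signed measure $c$ of mass zero on this set. If $K$ is admissible on $X_N$, there is a unique interpolant

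$$s=c_0+\sum_{j=1}^Nc_jK(\cdot,x_j),\qquad\sum_{j=1}^Nc_j=0.$$

It is the minimum-norm interpolant with an unpenalized constant. We define $\operatorname{Amp}(K,X_N)\in[0,\infty]$ as the smallest number such that

$$\omega(s,t)\le\operatorname{Amp}(K,X_N)\,\overline\omega_N(t)\qquad\text{for all data values and all }t>0.$$

We write $\operatorname{osc}$ for supremum minus infimum, and $\operatorname{Lip}$ for the Lipschitz constant.

**Lemma 2.1.** *Let $\Lambda_0$ and $\Lambda_1$ be the suprema of $\operatorname{osc}_D(s)/\operatorname{osc}(y)$ and $\operatorname{Lip}_D(s)/\operatorname{Lip}(y)$ over nonconstant scalar data. Then $\operatorname{Amp}(K,X_N)=\max\{\Lambda_0,\Lambda_1\}$.*

*Proof.* The lower bound follows from $\overline\omega_N(t)\le\min\{\operatorname{osc}(y),t\operatorname{Lip}(y)\}$. For the upper bound, we may take inner products with unit vectors and assume scalar data. If $|y_i-y_j|\le a+b|x_i-x_j|$, then $F(x):=\min_j(y_j+b|x-x_j|)$ is $b$-Lipschitz and $0\le y_i-F(x_i)\le a$. By linearity, $\omega(s,t)\le\Lambda_0a+\Lambda_1bt$. □

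### 2.2 Data sites on a manifold

**Assumption 2.2.** *The set $M\subset D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. The kernel is $K(x,z)=\kappa(|x-z|)$ with $\kappa\in C^\infty([0,T_D])$ and $\kappa'(0)<0$. Moreover, $\iint K\,dc\,dc>0$ for every nonzero finite signed measure $c$ of mass zero on $M$.*

The sites lie on $M$, but $\omega(s,t)$ is still taken over all of $D$. Our main result reads as follows.

**Theorem 2.3.** *Let Assumption 2.2 hold. Draw the sites independently from a density on $M$ that lies between two positive constants. There are $c,C>0$, depending on $M$, $D$, $\kappa$ and these constants, such that for all sufficiently large $N$, with probability at least $1-1/N$,*

$$c\,\frac{\log N}{\log\log N}\le\operatorname{Amp}(K,X_N)\le C\,\frac{\log N}{\log\log N}.$$

The upper bound holds for all labels simultaneously. The lower bound is attained by labels that depend on the sites.

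The upper bound derives from a deterministic estimate. Call a site *$\tau$-clustered* if another site lies within distance $\tau$ of it. Let $n(h)$ be the largest number of sites in a closed ball of radius $h$ centered on $M$. Let $n(h,\tau)$ be the largest number of $\tau$-clustered sites in such a ball.

**Theorem 2.4.** *Under Assumption 2.2, there are $c,C>0$, depending only on $M$, $D$ and $\kappa$, with the following property. Let every point of $M$ be within distance $h$ of $X_N\subset M$, let $0<\tau\le h$, and set*

$$\Gamma:=n(h,\tau)+\sqrt{n(h)\,h/\tau}.$$

*If $\Gamma h\le c$, then $\operatorname{Amp}(K,X_N)\le C\,\Gamma$.*

The choice $\tau=h$ gives $\Gamma\le2n(h)$. In particular, the amplification is bounded for sufficiently dense quasi-uniform sites.

### 2.3 Arbitrary data sites

Without assumptions on the sites, no kernel stays close to the baseline. Up to a constant, the best choice is the *distance kernel* $K_0(x,z):=-|x-z|$, which is admissible on $\mathbb R^{n_1}$ [Schoenberg, 1937].

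**Theorem 2.5.** *Let $n_1\ge2$ and $N\ge2$.*

1. *Every bounded kernel $K$ that is admissible on $D$ satisfies $\sup_{X\subset D,\ |X|\le N}\operatorname{Amp}(K,X)\ge\lfloor N/2\rfloor$.*
2. *Every $X_N\subset D$ satisfies $\operatorname{Amp}(K_0,X_N)\le2N$.*

The lower bound requires no smoothness or invariance of $K$, and $K$ may depend on $N$. The condition $n_1\ge2$ is necessary. On an interval, $K_0$ yields piecewise linear interpolation, which has amplification one.

## 3 Examples

### 3.1 Laplace and neural tangent kernels

The distance kernel and the Laplace kernel $\kappa(r)=e^{-r}$ satisfy Assumption 2.2, since their spectral densities are positive.

Next, let $D$ be the unit ball and let $M$ lie in the unit sphere. Consider a fully connected ReLU network whose first layer has a bias of scale $\beta>0$. With $l$ hidden layers, its neural tangent kernel on the sphere is a multiple of $\kappa_l(|x-z|)$ [Jacot et al., 2018, Bietti and Mairal, 2019]. Herein, $\theta_0(r)=2\arcsin\big(r/(2\sqrt{1+\beta^2})\big)$, $\kappa_0=\cos\theta_0$, and

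$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad\kappa_{l+1}=\Big(1-\frac{\theta_l}{\pi}\Big)\kappa_l+\cos\theta_{l+1}.$$

All angles stay below $\pi$, and $1-\cos\theta_{l+1}$ is $\theta_l^2$ times a smooth positive function. Hence $\theta_l$ and $\kappa_l$ are smooth on $[0,2]$, with $\theta_l'(0)>0$. It follows that

$$\kappa_{l+1}'(0)=\kappa_l'(0)-\theta_l'(0)\kappa_l(0)/\pi<0.$$

For $l\ge1$, the function $\kappa_l$ is a nonterminating power series with nonnegative coefficients in $\cos\theta_0=(\langle x,z\rangle+\beta^2)/(1+\beta^2)$. All its coefficients with respect to $\langle x,z\rangle$ are therefore positive. A measure of zero energy thus has vanishing moments and is zero, so Assumption 2.2 holds.

### 3.2 Seminorms and accuracy

In the setting of Theorem 2.3, put $\lambda_N:=\log N/\log\log N$. If $\rho\ge0$ is concave and nondecreasing and $|y_i-y_j|\le\rho(|x_i-x_j|)$, then $\omega(s,t)\le C\lambda_N\rho(t)$ for all $t>0$. A single interpolant therefore matches the Lipschitz seminorm and all Hölder seminorms of its data up to the factor $C\lambda_N$.

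If $y_i=f(x_i)$ for a continuous $f$ on $D$, then $\overline\omega_N\le2\omega(f,\cdot)$. Comparison with the nearest site gives, with high probability,

$$\omega(s,t)\le C\lambda_N\,\omega(f,t),\qquad\max_M|s-f|\le C\lambda_N\,\omega\big(f,(\log N/N)^{1/d}\big).$$

## 4 Conclusion

For random sites on a closed manifold and the kernels of Assumption 2.2, the concave majorant of the DMOC determines the modulus of continuity of the interpolant up to a factor of order $\log N/\log\log N$. The proof also identifies the source of this factor, namely rare groups of closely spaced sites. For arbitrary sites in dimension at least two, such groups force a factor of order $N$ on every bounded kernel.

The results have three limitations. First, they concern kernel interpolation and do not cover feature learning. Second, the constants in Theorems 2.3 and 2.4 depend on the manifold, which has fixed dimension and no boundary. Third, our lower bounds concern the constant $\Lambda_0$ of Lemma 2.1. The exact order of the Lipschitz factor $\Lambda_1$ alone is not determined here.

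# Appendices

## A Technical Proofs

### A.1 The distance kernel

A *spline* on a finite set $X$ is a function $g=c_0+\int K_0(\cdot,z)\,dc(z)$ on $\mathbb R^{n_1}$, where the *coefficient measure* $c$ is supported on $X$ and has mass zero. Let $P_0$ denote spline interpolation. Let $L_j$ be the Lagrange functions, with coefficient measures $\sum_ka_{jk}\delta_{x_k}$.

The operator $P_0$ reproduces constants and the splines $|\cdot-x_i|-|\cdot-x_l|$. For $x\notin X$, we therefore have $\sum_jL_j(x)=1$, and

$$G_x(z):=\text{const}-|z-x|+\sum_jL_j(x)|z-x_j|$$

vanishes on $X$ for a suitable constant. We set $p(x):=G_x(x)$.

Given a choice of origin, let $B(y,z):=|y|+|z|-|y-z|$. This kernel is strictly positive definite away from the origin, since $K_0$ is admissible. For every spline there holds

$$\int B(y,z)\,dc(z)=g(y)-g(0),\tag{1}$$

and an atom of $c$ at the origin does not contribute.

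**Lemma A.1.** *For every finite $X\subset\mathbb R^{n_1}$, $x\notin X$ and $j\ne k$, the following hold.*

1. *$0<p(x)\le2\operatorname{dist}(x,X)$, and $G_x(x+v)=p(x)-|v|+\langle\gamma,v\rangle+o(|v|)$ with $|\gamma|\le1$.*
2. *$|L_j(x)|\le2$, $\ |a_{jk}|\le2/|x_j-x_k|$ and $|\nabla L_j(x)|\le2/|x-x_j|$.*
3. *With the origin at $x_j$, there holds $\sum_{k,l}a_{jk}a_{jl}B(x_k,x_l)^2\le2$.*

The proof tests the energy against a weight $|z|^{\pm1}$. This idea comes from the gradient estimates of Mayboroda and Maz'ya [2014] for polyharmonic functions. Here it reduces to an algebraic identity.

*Proof.* Squaring $|y-z|=|y|+|z|-B(y,z)$ gives, for $y,z\ne0$,

$$B(y,z)\Big(\frac1{|y|}+\frac1{|z|}\Big)=1+\frac{\langle y,z\rangle}{|y||z|}+\frac{B(y,z)^2}{2|y||z|}.\tag{2}$$

By the Schur product theorem, each term on the right is a positive semidefinite kernel. Write $w_j:=L_j(x)$.

*Part 1.* Place the origin at $x$. By (1), $\sum_jB(x_i,x_j)w_j=p$ for all $i$, where $p=p(x)$. Hence $p=\sum_{i,j}B(x_i,x_j)w_iw_j>0$. The Cauchy–Schwarz inequality shows that the kernel $B-p$ is positive semidefinite on $X$. Its diagonal gives $p\le2|x_j|$.

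The kernel $B^2-p^2=(B-p)(B+p)$ is also positive semidefinite on $X$. Sum (2) against $w\otimes w$ and put $\beta:=\sum_jw_j/|x_j|$. Since $\gamma=-\sum_jw_jx_j/|x_j|$, we obtain

$$2p\beta\ge1+|\gamma|^2+\tfrac12(p\beta)^2.$$

As $2u-u^2/2\le2$ for all $u$, this yields $|\gamma|\le1$.

*Part 2.* Place the origin at $x_j$ and integrate (2) in both variables against $\delta_x-\sum_{i\ne j}w_i\delta_{x_i}$, which has mass $w_j$. By (1) applied to $G_x$, we get $w_j^2\le2p/|x-x_j|\le4$.

Now place the origin at $x_k$ and write $z^*:=z/|z|^2$. If $L_j=c_0-\sum_la_{jl}|\cdot-x_l|$, then

$$|z|\,L_j(z^*)=c_0|z|-a_{jk}-\sum_{l\ne k}a_{jl}|x_l|\,|z-x_l^*|.$$

The right-hand side is a spline on $\{0\}\cup\{x_l^*:l\ne k\}$, because $L_j(0)=0$. It equals $1/|x_j|$ at $x_j^*$ and vanishes at the other sites, including $0$. By the bound just proved, its absolute value is at most $2/|x_j|$. Thus

$$|L_j(z)|\le2|z-x_k|/|x_j-x_k|.$$

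In the expansion $L_j(x_k+v)=-a_{jk}|v|+\langle b,v\rangle+o(|v|)$, this forces $|a_{jk}|+|b|\le2/|x_j-x_k|$.

We apply the last bound to $X\cup\{x\}$ at the site $x$. The Lagrange function of $x_j$ for this set is $L_j-w_jG_x/p$. Therefore

$$|\nabla L_j(x)|\le\frac{|w_j|}p+\Big|\nabla L_j(x)-\frac{w_j}p\gamma\Big|\le\frac2{|x-x_j|}.$$

*Part 3.* Multiply (2) by $|y||z|$ and integrate in both variables against the coefficient measure of $L_j$. With $\alpha:=\sum_ka_{jk}|x_k|$, identity (1) gives

$$-2\alpha\ge\alpha^2+\tfrac12\sum_{k,l}a_{jk}a_{jl}B(x_k,x_l)^2.$$

The claim follows from $-2\alpha-\alpha^2\le1$. □

### A.2 Proof of Theorem 2.5

*Upper bound.* The bound $|L_j|\le2$ gives $\Lambda_0\le2N$. Extend $1$-Lipschitz data to a $1$-Lipschitz function $F$. For $x\notin X_N$, Lemma A.1 yields

$$|\nabla s(x)|=\Big|\sum_j\big(y_j-F(x)\big)\nabla L_j(x)\Big|\le2N.$$

Hence $\Lambda_1\le2N$, and Lemma 2.1 applies.

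*Lower bound.* We may assume that $\Theta:=\sup_{|X|\le N}\operatorname{Amp}(K,X)$ is finite. Put $k:=\lfloor N/2\rfloor$. There is a map $\phi$ from $D$ into a Hilbert space such that

$$E(x,z):=\|\phi(x)-\phi(z)\|^2=K(x,x)+K(z,z)-2K(x,z).$$

The interpolants on a set $X$ are the functions $\text{const}+\langle\phi(\cdot),\zeta\rangle$ with $\zeta$ in the span of the differences $\phi(x_i)-\phi(x_j)$.

*Step 1: regularity of the kernel.* Interpolation on two sites $a\ne b$ gives

$$|\langle\phi(x)-\phi(x'),\phi(a)-\phi(b)\rangle|\le\Theta\,E(a,b)\min\Big\{1,\frac{|x-x'|}{|a-b|}\Big\}.\tag{3}$$

For $x,x',z\in D$, put

$$U:=\langle\phi(x)-\phi(x'),\phi(x)-\phi(z)\rangle,\qquad U':=\langle\phi(x)-\phi(x'),\phi(x')-\phi(z)\rangle.$$

Then $E(x,x')=U-U'$. Choose $z$ at distance at least $T_D/4$ from both $x$ and $x'$. Since $E$ is bounded, (3) shows that

$$\mu:=\sup_{a\ne b}E(a,b)/|a-b|<\infty.$$

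For arbitrary $z$, we have $E(x,z)-E(x',z)=U+U'$. By (3), $E$ is thus Lipschitz on $D\times D$, and hence differentiable almost everywhere.

*Step 2: base sites.* Fix $0<\eta<1/2$. Choose interior points $a,b$ with $E(a,b)>(1-\eta)\mu|a-b|$. Set

$$e:=\frac{a-b}{|a-b|},\qquad\xi:=\phi(a)-\phi(b),\qquad u:=\langle\phi(\cdot),\xi\rangle.$$

The function $u$ is Lipschitz and $u(a)-u(b)=E(a,b)$. Let $\Omega$ be the set of interior points at which $u$ is differentiable with $\partial_eu>(1-\eta)\mu$. Integration over a thin cylinder around $[b,a]$ shows that $\Omega$ has positive measure.

Let $x_0\in\Omega$ be a density point. Since $n_1\ge2$, there are vectors $v_1,\dots,v_k\perp\nabla u(x_0)$ with mutual distances at least one. For $0<\vartheta\le1/4$ and small $\delta>0$, choose $x_i\in\Omega$ within distance $\vartheta\delta$ of $x_0+\delta v_i$. Each $x_i$ ranges over a set of positive measure. We can therefore arrange that $E$ is differentiable at all $(x_i,x_j)$ with $i\ne j$.

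There holds $|u(x_i)-u(x_j)|\le2\vartheta\delta|\nabla u(x_0)|+o(\delta)$ and $|x_i-x_j|\ge\delta/2$. Taking first $\vartheta$ and then $\delta$ small, the interpolant of $u$ on $x_1,\dots,x_k$ has Lipschitz constant at most $\eta\mu$. This interpolant is $\text{const}+\langle\phi(\cdot),\Pi\xi\rangle$, where $\Pi$ projects orthogonally onto the span of the $\phi(x_i)-\phi(x_j)$.

*Step 3: doubling the sites.* Keep the $x_i$ fixed, let $\varepsilon\downarrow0$, and set

$$\Delta_i:=\phi(x_i+\varepsilon e)-\phi(x_i),\qquad\Delta_i^\perp:=\Delta_i-\Pi\Delta_i.$$

For small $\varepsilon$, Step 2 and (3) give

$$\langle\xi,\Delta_i^\perp\rangle\ge(1-2\eta)\mu\varepsilon,\qquad(1-\eta)\mu\varepsilon/\Theta\le\|\Delta_i\|^2\le\mu\varepsilon,\qquad\|\Pi\Delta_i\|=O(\varepsilon).$$

For $i\ne j$, the number $-2\langle\Delta_i,\Delta_j\rangle$ is a mixed second difference of $E$ at a point of differentiability, so it is $o(\varepsilon)$. The Gram matrix of the $\Delta_i^\perp$ is thus $\operatorname{diag}(\|\Delta_i\|^2)+o(\varepsilon)$.

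Assign the value $0$ to each $x_i$ and the value $1$ to each $x_i+\varepsilon e$. The interpolant is

$$s=\text{const}+\Big\langle\phi(\cdot),\sum_i\alpha_i\Delta_i^\perp\Big\rangle,\qquad\alpha_i=\frac{1+o(1)}{\|\Delta_i\|^2}.$$

Consequently, $s(a)-s(b)\ge(1-2\eta-o(1))k$, while the data have oscillation one. Letting $\varepsilon$ and then $\eta$ tend to zero gives $\Theta\ge k$. □

### A.3 Tools on the manifold

From now on, Assumption 2.2 holds, and we normalize $\kappa'(0)=-1$. Constants hidden in $\lesssim$ depend only on $M$, $D$ and $\kappa$. Put $m:=(d+1)/2$. We write $\|\cdot\|_\alpha$ for the norm of $H^\alpha(M)$ and $\|\cdot\|_\infty$ for the supremum norm on $M$. For functions and distributions on $M$, $\langle\cdot,\cdot\rangle$ is the pairing that extends the $L^2$ product. We use three standard facts.

- For $\tilde\kappa\in C^\infty([0,T_D])$, the kernel $\tilde\kappa(|x-z|)$ defines a classical pseudodifferential operator of order $-2m$ on $M$. Its principal symbol is a positive multiple of $-\tilde\kappa'(0)|\xi|^{-2m}$. Indeed, in charts the kernel expands into terms homogeneous of degrees $0,1,2,\dots$ in the coordinate difference, and the first term is constant [Hsiao and Wendland, 2008, Chapter 7].
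- An operator of order $q$ maps $H^\alpha$ to $H^{\alpha-q}$, and its commutator with a smooth function has order $q-1$. For $q>0$, its kernel is $O(|x-z|^{-d-q})$ off the diagonal. An injective, symmetric, elliptic operator has a pseudodifferential inverse.
- Let every point of $M$ be within distance $h$ of $X\subset M$, with $h$ sufficiently small. If $v\in H^m$ vanishes on $X$, then $\|v\|_0\lesssim h^m\|v\|_m$. This is the zeros lemma of Arcangéli et al. [2007] for real $m>d/2$, applied in charts as in Fuselier and Wright [2012].

Set $\|v\|_*:=\|v\|_m+h^{-m}\|v\|_0$. Interpolation and the Sobolev inequality give

$$\|v\|_\alpha\lesssim h^{m-\alpha}\|v\|_*\quad(0\le\alpha\le m),\qquad\|v\|_\infty\lesssim h^{1/2}\|v\|_*.\tag{4}$$

For large $b$, the kernel $K_b:=b+K_0$ is strictly positive definite on measures on $M$. Hence $K_b\colon H^{-m}\to H^m$ is a positive isomorphism. Write $K_b^{-1}1=\lambda\sigma$, where $\sigma$ is smooth and has mass one, and define

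$$Av:=K_b^{-1}v-\lambda\langle\sigma,v\rangle\sigma.$$

The operator $A$ is symmetric, nonnegative and elliptic of order $2m$. Its null space consists of the constants, and $AK_0c=c-c(M)\sigma$. A spline $g$ with sites on $M$ therefore has $c=Ag$ and $c_0=\langle\sigma,g\rangle$. If $v$ vanishes somewhere on $M$, then $\|v\|_m^2\lesssim\langle Av,v\rangle$.

For $0<R\lesssim1$, an *$R$-bump* at $a\in M$ is a function $\psi$ on $M$, supported within distance $8R$ of $a$, with $|\nabla^k\psi|\le C_kR^{-k}$ for all $k$. The Sobolev inequality gives $\|A\psi\|_\infty\lesssim R^{-2m}$. Together with the off-diagonal bound and $A1=0$, this yields

$$|A\psi(z)|\lesssim\frac{R^d}{(R+|z-a|)^{2d+1}},\qquad|\langle g,A\psi\rangle|\lesssim\min\Big\{\frac{\|g\|_\infty}R,\ \operatorname{Lip}_M(g)\Big\}.\tag{5}$$

Finally, let $c=AL_j$ and let $u,v\in H^m$ vanish at $x_j$. Then

$$\Big|\int uv\,dc\Big|\lesssim\|u\|_m\|v\|_m.\tag{6}$$

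To see this, place the origin at $x_j$. For a measure $\nu$ on $X$, put $\tilde\nu:=\nu-\nu(M)\delta_{x_j}$. Then $\int u\,d\nu=\int u\,d\tilde\nu$ and

$$\|\tilde\nu\|_{-m}^2\lesssim\iint K_0\,d\tilde\nu\,d\tilde\nu=\iint B\,d\nu\,d\nu.$$

Thus $C\|u\|_m^2B-u\otimes u$ is positive semidefinite on $X$, and likewise for $v$. The Schur product theorem and Lemma A.1(3) give (6).

### A.4 Localization

**Lemma A.2.** *Let $X\subset M$ be finite and let every point of $M$ be within distance $h$ of $X$, where $h$ is sufficiently small. With $\Gamma$ as in Theorem 2.4, there holds $\sum_k|a_{jk}|\,|x_j-x_k|\lesssim\Gamma$ for every $j$.*

We obtain decay from commutators with coordinate functions, as in the theory of Jaffard [1990]. Lemma A.1 takes the place of a separation condition.

*Proof.* Place the origin at $x_j$, and write $L:=L_j$ and $c:=AL$. For a unit vector $e$, let $\ell(z):=\langle z,e\rangle$. Define $A_0:=A$ and $A_{i+1}:=A_i\ell-\ell A_i$, so that $A_i$ has order $2m-i$. Then

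$$\ell^rc=A(\ell^rL)+W_r,\qquad W_r:=\sum_{i=1}^r(-1)^i\binom riA_i(\ell^{r-i}L).\tag{7}$$

Put $\Lambda:=\|L\|_{m-1}+h^{1-m}\|L\|_0<\infty$. By interpolation, $\|L\|_\alpha\lesssim h^{m-1-\alpha}\Lambda$ for $0\le\alpha\le m-1$.

*Step 1: weighted bounds.* We show by induction that, for $1\le r\le d+1$ and $v\in H^m$,

$$\|\ell^rL\|_*\lesssim h^{r-1}\Lambda,\qquad\Big|\int v\,\ell^r\,dc\Big|\lesssim h^{r-1}\Lambda\|v\|_*.\tag{8}$$

For $1\le i\le r$, choose $\alpha\in[0,m-1]$ and $\beta\in[0,m]$ with $\alpha+\beta=2m-i$. There holds $\|\ell^{r-i}L\|_\alpha\lesssim h^{r-i-1+m-\alpha}\Lambda$. For $i<r$ this follows from the induction hypothesis and (4), and for $i=r$ it was noted above. Thus

$$|\langle A_i(\ell^{r-i}L),v\rangle|\lesssim\|\ell^{r-i}L\|_\alpha\|v\|_\beta\lesssim h^{r-1}\Lambda\|v\|_*.$$

Now test (7) with $\ell^rL$, which vanishes on $X$. By the zeros lemma,

$$\|\ell^rL\|_*^2\lesssim\langle A(\ell^rL),\ell^rL\rangle=-\langle W_r,\ell^rL\rangle\lesssim h^{r-1}\Lambda\|\ell^rL\|_*.$$

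This proves the first bound in (8). The second then follows from (7).

*Step 2: the bound $\Lambda\lesssim h^{1/2}$.* Let $H:=\vartheta h$, where $\vartheta\ge1$ is a large constant chosen below. Hidden constants do not depend on $\vartheta$. We use $|L|\le2$ for $|z|\le H$, and (8) with $r=1$ elsewhere. This gives

$$h^{1-m}\|L\|_0\lesssim h^{1-m}\big(H^{d/2}+H^{-1}h^m\Lambda\big)=\vartheta^{d/2}h^{1/2}+\Lambda/\vartheta.\tag{9}$$

Split $L$ according to the eigenvalues of $A$ below and above $h^{-2m}$. The low part has $H^{m-1}$ norm $\lesssim h^{1-m}\|L\|_0$. By duality, the $H^{m-1}$ norm of the high part is $\lesssim\langle\varphi,AL\rangle=\int\varphi\,dc$, for some $\varphi$ in the high spectral subspace with $\|\varphi\|_{m+1}\le1$. Such a function satisfies $\|\varphi\|_\alpha\lesssim h^{m+1-\alpha}$ for $0\le\alpha\le m+1$. In particular,

$$\|\varphi\|_*\lesssim h,\qquad\|\varphi\|_\infty\lesssim h^{3/2},\qquad\|\nabla\varphi\|_\infty\lesssim h^{1/2}.$$

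Let $\chi$ be an $H$-bump at $0$ that equals one for $|z|\le H$. Let $\ell_1,\dots,\ell_{n_1}$ be orthonormal coordinates, the first $d$ of which are tangent to $M$ at $0$. Then

$$(1-\chi)\varphi=\sum_i\ell_iv_i,\qquad v_i:=(1-\chi)\ell_i|z|^{-2}\varphi.$$

The $k$th derivatives of the factor in front of $\varphi$ are $\lesssim H^{-1}h^{-k}$. The Leibniz rule and interpolation give $\|v_i\|_*\lesssim h/H$. By (8), we obtain $|\int(1-\chi)\varphi\,dc|\lesssim\Lambda/\vartheta$.

For small $h$, the support of $\chi$ lies in a ball of fixed radius in the chart $u=(\ell_1,\dots,\ell_d)$. There,

$$\varphi(u)=\varphi(0)+\sum_{i=1}^du_i\big(\partial_i\varphi(0)+\varphi_i(u)\big),\qquad\varphi_i(u):=\int_0^1\big(\partial_i\varphi(tu)-\partial_i\varphi(0)\big)\,dt.$$

The substitution $u\mapsto tu$ does not increase the supremum norm, and it multiplies the top-order $H^m$ seminorm by at most $t^{1/2}$. After multiplication by a fixed cutoff, we thus have $\|\varphi_i\|_m\lesssim1$ and $\varphi_i(0)=0$. Since $\|\chi\ell_i\|_m\lesssim H^{1/2}$, inequality (6) gives $|\int\chi\ell_i\varphi_i\,dc|\lesssim H^{1/2}$.

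Moreover, (5) and $|L|\le2$ give $|\int\chi\,dc|\lesssim1/H$ and $|\int\chi\ell_i\,dc|\lesssim1$. Hence $|\int\chi\varphi\,dc|\lesssim H^{1/2}$. Together with (9), we arrive at

$$\Lambda\lesssim\vartheta^{d/2}h^{1/2}+\Lambda/\vartheta.$$

A sufficiently large $\vartheta$ yields $\Lambda\lesssim h^{1/2}$. This holds for every Lagrange function.

*Step 3: decay of the coefficients.* By (4), (8) and $|L|\le2$, there holds $|L(z)|\lesssim(1+|z|/h)^{-d-1}$. Since $d\ge2$, the space $L^{2d/(d+1)}$ embeds into $H^{-1/2}$. Hence $\|L\|_{-1/2}\lesssim h^{(d+1)/2}$, and the same is true for each $L_k$.

For $k\ne j$, take $e=x_k/|x_k|$ and $r=d+2$, and test (7) with $L_k$. The measure $AL_k$ is supported on $X$, where $\ell^rL$ vanishes. Therefore

$$a_{jk}|x_k|^{d+2}=\langle W_{d+2},L_k\rangle.$$

For $1\le i\le d+1$, choose $\alpha\in[0,m]$ and $\beta\in[0,m-1]$ with $\alpha+\beta=2m-i$. The $i$th term is then

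$$\lesssim\|\ell^{d+2-i}L\|_\alpha\|L_k\|_\beta\lesssim h^{d+3/2-i+m-\alpha}\,h^{m-1/2-\beta}=h^{d+1}.$$

The operator $A_{d+2}$ has order $-1$, so the last term is $\lesssim\|L\|_{-1/2}\|L_k\|_{-1/2}\lesssim h^{d+1}$. With Lemma A.1(2), we conclude that

$$|a_{jk}|\,|x_k|\lesssim(1+|x_k|/h)^{-d-1}.\tag{10}$$

*Step 4: summation.* By (10), the $\tau$-clustered sites contribute $\lesssim n(h,\tau)$ to the sum. Let $I$ index the remaining sites. Fix a smooth $\zeta$ with $\zeta(0)=1$, supported in the ball of radius $1/2$. For coefficients $b_k$, put

$$v(z):=\sum_{k\in I}b_k\,\zeta\big((z-x_k)/\tau\big).$$

The supports are disjoint and contain no other sites. Interpolation between integer orders gives $\|v\|_*^2\lesssim\tau^{-1}\sum_kb_k^2$. We insert $v$ into (8) for $r=1$ and $r=d+1$, and for all coordinate directions. By duality,

$$\sum_{k\in I}a_{jk}^2|x_k|^2(1+|x_k|/h)^{2d}\lesssim h/\tau.$$

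Since $\sum_k(1+|x_k|/h)^{-2d}\lesssim n(h)$, the Cauchy–Schwarz inequality bounds the contribution of $I$ by a multiple of $\sqrt{n(h)h/\tau}$. □

### A.5 Proof of Theorem 2.4

Since $\Gamma\ge1$, the condition $\Gamma h\le c$ makes $h$ as small as needed.

*Step 1: the distance kernel on $M$.* Adding one or two points of $M$ to $X_N$ increases $n(h)$ and $n(h,\tau)$ by $O(1)$. Indeed, the sites that were not clustered are $\tau$-separated, so only $O(1)$ of them lie within distance $\tau$ of a new point.

For $x\in M\setminus X_N$, the Lagrange function of $x$ in $X_N\cup\{x\}$ is $G_x/p(x)$. Its coefficient at $x_j$ is $-L_j(x)/p(x)$. Lemma A.2 and Lemma A.1(1) thus give

$$\sum_j|L_j(x)|\,|x-x_j|\lesssim\Gamma\,p(x)\le2\Gamma\operatorname{dist}(x,X_N).\tag{11}$$

We claim that, for all data $y$ and all $1$-Lipschitz functions $F$,

$$\|P_0y\|_\infty\lesssim\Gamma\max_j|y_j|,\qquad\|F-P_0F\|_\infty\lesssim\Gamma h,\qquad\operatorname{Lip}_M(P_0F)\lesssim\Gamma.\tag{12}$$

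The first two bounds follow directly from (11). For the third, let $\hat g$ be the spline interpolating $F$ on $X_N\cup\{x\}$. Then

$$P_0F=\hat g+\frac{P_0F(x)-F(x)}{p(x)}\,G_x.$$

The quotient is $O(\Gamma)$ by (11), and $G_x$ has slope at most $2$ at $x$ by Lemma A.1(1). Applying (11) to $X_N\cup\{x\}$ gives $|\hat g(z)-F(z)|\lesssim\Gamma|z-x|$ for $z\in M$. Hence the gradient of $P_0F$ along $M$ is $O(\Gamma)$ at $x$. Geodesic and Euclidean distances on $M$ are comparable, so (12) follows.

*Step 2: leaving the manifold.* We show that every spline $g$ with sites on $M$ satisfies

$$\operatorname{Lip}_D(g)\lesssim\operatorname{Lip}_M(g),\qquad\sup_D|g|\lesssim\|g\|_\infty.\tag{13}$$

Let $x$ have distance $0<t\le2T_D$ from $M$, and let $a\in M$ be a nearest point. For $z\in M$, the distance $|x-z|$ is comparable to $\varrho:=t+|z-a|$. We say that a smooth function $\Psi$ on $M$ has *size* $\eta(\varrho)$ if $|\nabla^k\Psi|\le C_k\eta(\varrho)\varrho^{-k}$ for all $k$. For the sizes used below, a dyadic partition of unity gives

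$$\Psi=\sum_R\eta(R)\psi_R,$$

with $R$-bumps $\psi_R$ at $a$ and $R=t,2t,4t,\ldots\lesssim1$. We apply (5) to the representation

$$g(x)=\langle\sigma,g\rangle-\big\langle g,A|x-\cdot|\big\rangle$$

and to its derivatives in $x$.

The direction $e:=(x-a)/t$ is normal to $M$ at $a$. Hence $\langle e,x-z\rangle/|x-z|$ has size $t/\varrho+\varrho$, which gives $|\partial_eg(x)|\lesssim\operatorname{Lip}_M(g)$. The same holds along the segment from $a$ to $x$, so

$$|g(x)-g(a)|\lesssim t\operatorname{Lip}_M(g).$$

The second derivatives of $|x-z|$ in $x$ have size $1/\varrho$, so $|\nabla^2g(x)|\lesssim\operatorname{Lip}_M(g)/t$. We apply both bounds at every point of the ball of radius $t/2$ around $x$. On this ball, $g$ has oscillation $\lesssim t\operatorname{Lip}_M(g)$ and Hessian $\lesssim\operatorname{Lip}_M(g)/t$. Taylor's formula gives $|\nabla g(x)|\lesssim\operatorname{Lip}_M(g)$. Since $M$ is a null set, the first bound in (13) follows.

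For the second bound, it suffices to show that $\|A|x-\cdot|\|_{L^1}\lesssim1$. Let $\chi$ be a $t$-bump that equals one for $|z-a|\le2t$ and vanishes for $|z-a|\ge4t$. Put

$$\Psi_2:=(1-\chi)|a-\cdot|,\qquad\Psi_1:=|x-\cdot|-\Psi_2.$$

The function $\Psi_1$ has size $t$, so $\|A\Psi_1\|_{L^1}\lesssim\sum_Rt/R\lesssim1$. The function $\Psi_2$ has size $\varrho$, so $|A\Psi_2|\lesssim t^{-d}$ everywhere. For $|z-a|\ge8t$, we use $A|a-\cdot|=\sigma-\delta_a$ and the off-diagonal bound to get

$$|A\Psi_2(z)|=\big|\sigma(z)-A(\chi|a-\cdot|)(z)\big|\lesssim1+t^{d+1}|z-a|^{-2d-1}.$$

Thus $\|A\Psi_2\|_{L^1}\lesssim1$, and (13) is proved.

*Step 3: general kernels.* We use the usual perturbation argument for collocation methods. Let $S:=K-K_0$, and define

$$Tg(x):=\langle g,AS(x,\cdot)\rangle,\qquad g\in C(M),\ x\in D.$$

With $r=|x-z|$, we have $S=\kappa(0)+\kappa''(0)r^2/2+r^3\tilde\kappa(r)$ for a smooth $\tilde\kappa$. The first two terms are polynomials in $x$ and $z$. Split the last term dyadically in $r$. As functions of $z$, the piece at scale $R$ and its gradient in $x$ are $R^3$ and $R^2$ times $R$-bumps. By (5), the resulting series for $Tg$ and $\nabla Tg$ converge uniformly, and

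$$\sup_D|Tg|+\operatorname{Lip}_D(Tg)\lesssim\|g\|_\infty.\tag{14}$$

In particular, $T$ is compact on $C(M)$. On $M$, it is a pseudodifferential operator of order at most $-1$, because the principal symbols of $K$ and $K_0$ agree. If $g+Tg=0$, then $g$ is therefore smooth. The measure $c=Ag$ has mass zero, and $Kc=g+Tg-\langle\sigma,g\rangle$ is constant on $M$. Assumption 2.2 gives $c=0$, whence $g=-Tg=0$. By the Fredholm alternative, $I+T$ is invertible on $C(M)$.

Let $s$ be the $K$-interpolant of scalar data $y$, and let $g$ be the spline with the same coefficients. Then $s=g+Tg$ on $D$, and $g=P_0y-P_0Tg$. On $M$, this reads

$$(I+T)g=P_0y+(I-P_0)Tg.$$

By (12) and (14), the last term has norm $\lesssim\Gamma h\|g\|_\infty$. For small $\Gamma h$, it can be absorbed, and we get $\|g\|_\infty\lesssim\|P_0y\|_\infty$.

Subtracting a constant, we may assume $y_1=0$. If $\operatorname{osc}(y)\le1$, then $\|g\|_\infty\lesssim\Gamma$. By (13) and (14), $\sup_D|s|\lesssim\Gamma$.

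If $\operatorname{Lip}(y)\le1$, then $\|g\|_\infty\lesssim\|P_0y\|_\infty\lesssim1+\Gamma h\lesssim1$. Now $g=P_0y-P_0Tg$, together with (12) and (14), gives $\operatorname{Lip}_M(g)\lesssim\Gamma$. Hence $\operatorname{Lip}_D(s)\lesssim\Gamma$ by (13) and (14). Lemma 2.1 completes the proof. □

### A.6 Proof of Theorem 2.3

Constants may now depend on the bounds for the density.

*Upper bound.* Set $h:=C_1(\log N/N)^{1/d}$ and $\tau:=h(\log N)^{-3/4}$. Cover $M$ by at most $N$ balls of radius $h/2$ with centers $o\in M$. For large $C_1$, Chernoff's inequality shows the following with probability at least $1-N^{-2}$. Each of these balls contains a site, and each concentric ball $U_o$ of radius $3h$ contains at most $C_2\log N$ sites. In this event, every point of $M$ is within distance $h$ of a site, and

$$\sqrt{n(h)h/\tau}\lesssim(\log N)^{7/8}.$$

Call a site in $U_o$ *late* if a site in $U_o$ with smaller index lies within distance $\tau$ of it. The sites that are not late are $\tau$-separated. Each clustered site within distance $2h$ of $o$ is late or lies within distance $\tau$ of a late site. Hence $n(h,\tau)$ is at most a constant times the largest number of late sites in one $U_o$.

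Condition on the set of indices falling into $U_o$, and suppose it has at most $C_2\log N$ elements. These sites are independent, with densities $\lesssim h^{-d}$. Given its predecessors, each is late with probability

$$\lesssim(\tau/h)^d\log N\le(\log N)^{-1/2},$$

since $d\ge2$. Put $l:=\lceil9\log N/\log\log N\rceil$. For large $N$, the probability of at least $l$ late sites is at most

$$\Big(\frac{C\log N}{l}\,(\log N)^{-1/2}\Big)^l\le(\log N)^{-l/3}\le N^{-3}.$$

A union bound gives $\Gamma\lesssim\log N/\log\log N$ with probability at least $1-2N^{-2}$. Since $\Gamma h\to0$ in this event, Theorem 2.4 applies.

*Lower bound.* Let $k:=\lfloor c_1\log N/\log\log N\rfloor$ with a small constant $c_1>0$, and set

$$R:=N^{-1/d},\qquad\delta:=R/k^3,\qquad\varepsilon:=\delta/k,\qquad\eta:=\varepsilon/k.$$

Extend $\kappa$ smoothly beyond $T_D$. Fix $o\in M$ and orthonormal tangent vectors $e_1,e_2$ at $o$. For $1\le|i|\le k$, put $u_i:=o+i\delta e_1$ and $u_i':=u_i+\varepsilon e_2$. Consider

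$$f(z):=\frac1\varepsilon\sum_{1\le|i|\le k}\operatorname{sgn}(i)\big(K(z,u_i')-K(z,u_i)\big).$$

The function $S(z,\cdot)$ has a Lipschitz gradient. Pairing $i$ with $-i$ shows that $S$ contributes $O(k^2\delta)=O(1)$ to $f$. The $i$th term of the contribution of $K_0$ is $\operatorname{sgn}(i)$ times the average of $\langle e_2,z-u\rangle/|z-u|$ over $u\in[u_i,u_i']$. We distinguish three positions of $z$.

- If $z$ is one of the $4k$ points $u_i,u_i'$, then one term is bounded by $1$ and each other term by $\varepsilon/\delta=1/k$. Thus $f(z)=O(1)$.
- If $z\in D$ and $|z-o|\ge R$, then the terms $i$ and $-i$ sum to $O(k\delta/R)$. Again, $f(z)=O(1)$.
- At $z^\circ:=o+k\delta(e_1+e_2)$, the terms $i$ and $-i$ sum to
$$\big(1+(1-i/k)^2\big)^{-1/2}-\big(1+(1+i/k)^2\big)^{-1/2}+O(k^{-2}).$$
The main part is nonnegative, and it exceeds $1/3$ for $i\ge k/2$. Thus $f(z^\circ)\ge k/6-O(1)$.

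Since $K$ is Lipschitz, moving $z$ and the $4k$ centers by at most $\eta$ changes $f(z)$ by $O(k\eta/\varepsilon)=O(1)$. For large $N$, the centers and $z^\circ$ lie within distance $O(R^2)\le\eta/2$ of $M$.

Call $o$ *bad* if the ball of radius $R$ around $o$ contains exactly $4k$ sites, one within distance $\eta$ of each center. In this case, move the centers of $f$ to these sites. The coefficients of the resulting function sum to zero, so it is the kernel interpolant of its own values on $X_N$. These values are $O(1)$, whereas the function reaches $k/6-O(1)$ on $M$. Hence $\operatorname{Amp}(K,X_N)\gtrsim k$.

It remains to find a bad point. There are $\gtrsim N$ disjoint balls of radius $R$ centered on $M$. If the sample size is Poisson distributed with mean $N$, their centers are bad independently. For small $c_1$, each is bad with probability at least

$$e^{-C}(cN\eta^d)^{4k}=e^{-C}(ck^{-5d})^{4k}\ge N^{-1/2}.$$

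The Poisson sample has size exactly $N$ with probability $\gtrsim N^{-1/2}$. For $N$ sites, the probability that no center is bad is therefore $\lesssim\sqrt N\exp(-c\sqrt N)$. Together with the upper bound, this proves the theorem. □
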